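# The sharp asymptotic rate of customized proximal point algorithms up to and at the step-size threshold

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the customized proximal point algorithms of Ma and Ni for convex programs with linear equality constraints that have a saddle point. Their parameters are known to require $\delta:=1-3\|A^TA\|/(4rs)>0$, and the known contraction inequality bounds the squared residual after $N$ steps by $O(1/(\delta N))$. We prove that this residual, divided by the squared initial distance in the same explicit norm, is at most
$$(1+o(1))\max\{1/(eN),\ 4e^{-6\delta N}\},$$
uniformly in $\delta\ge0$. The bound is asymptotically attained for every nonzero matrix $A$ with a nontrivial kernel. At the threshold $\delta=0$ the iterates can cycle, but we show that the midpoints of consecutive iterates converge to a solution, with the sharp rate $(1+o(1))/(eN)$. For inequality constraints and fixed $\delta>0$, the primal-dual member of the class has an $O(1/N)$ last-iterate rate, and its best iterate has the sharp constant $1/e$.

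**Keywords** Convex optimization · Proximal point algorithm · Linearized augmented Lagrangian method · Nonergodic rate

**Mathematics Subject Classification** 65K10 · 90C25 · 90C60

## 1 Introduction

We are concerned with the problem
$$\min\{\theta(x)\mid Ax=b,\ x\in\mathcal X\},\tag{1.1}$$
where $0\ne A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$, and the sum $\theta_{\mathcal X}$ of $\theta$ and the indicator function of $\mathcal X$ is closed, proper and convex. We assume that the Lagrangian has a saddle point.

The subproblems of the augmented Lagrangian method (ALM) couple $\theta$ with $A$ and usually need an inner solver. Ma and Ni (2018) gave a class of customized proximal point algorithms (PPA), with parameters $r,s>0$ and $t\in\mathbb R$, that use only the proximal map of $\theta_{\mathcal X}$. The class contains the linearized ALM of Yang and Yuan (2013) and the method of He et al. (2013). Put
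$$\chi=\frac{\|A^TA\|}{rs},\qquad \delta=1-\frac34\chi .$$
For $\chi<1$, Ma and Ni proved that the iterates $w^k=(x^k,\lambda^k)$ converge and that
$$\|w^N-w^{N-1}\|_G^2\le \|w^0-w^*\|_G^2/N,\tag{1.2}$$
where $G$ is their proximal matrix and $w^*$ is a saddle point.

Both parts of this result have since been improved. Gu and Yang (2020) found the tight factor $(1-1/N)^{N-1}/N\sim1/(eN)$ for the general PPA. Their theorem needs $G$ to define a norm, and $G$ is indefinite when $\chi>1$.

He et al. (2020) proved convergence of the linearized ALM for $\chi<4/3$ and showed that $4/3$ is optimal. He et al. (2021) treated inequality constraints. Li and Yan (2022) and Banert et al. (2023) obtained the same range for the method of Chambolle and Pock (2011); see Upadhyaya (2026) for small extrapolation parameters. At $\chi=4/3$, Banert et al. proved an ergodic gap estimate and $x^{k+2}-x^k\to0$.

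For equality constraints and $\chi<4/3$, there is a contraction inequality in a modified norm $\|\cdot\|_H$, with a coefficient of order $\delta$; see Jiang (2026, Sect. 4.2), where it is used for semidefinite programs. The argument behind (1.2) then gives a factor of order $1/(\delta N)$. This suggests that the larger steps make the worst case worse, by an unbounded factor.

We show that the loss is confined to an exponentially decaying term. Our results are the following.

1. For $\chi\le4/3$, the worst-case factor in the $H$-norm is $(1+o(1))\Psi_N(\delta)$, where
$$\Psi_N(\delta)=\max\Big\{\frac1{eN},\ 4e^{-6\delta N}\Big\}.$$
The upper bound is uniform over all data and parameters (Theorem 5.4). The lower bound holds for each $A$ with a nontrivial kernel, once $N\ge1/\chi$ (Theorem 6.1).
2. The midpoints $(w^k+w^{k-1})/2$ converge on the closed range $\chi\le4/3$, with the sharp factor $(1+o(1))/(eN)$ throughout (Theorems 4.3 and 5.3). They can diverge when $\chi>4/3$.
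3. For inequality constraints, $t=1$ and fixed $\chi<4/3$, the last-iterate rate is $O(1/N)$ and the sharp constant for the best iterate is $1/e$ (Theorem 5.5).

Sharpness is meant asymptotically in $N$, and for these algorithms. Modified schemes with momentum can have a better order (Kim 2021).

Section 2 fixes notation and Sect. 3 describes the algorithms. Sections 4 and 5 prove convergence and the rates. Section 6 gives the matching examples, and Sect. 7 concludes.

## 2 Preliminaries

### 2.1 Variational characterization of (1.1)

A pair $w^*=(x^*,\lambda^*)$ is a saddle point of $\theta_{\mathcal X}(x)-\lambda^T(Ax-b)$ exactly when
$$A^T\lambda^*\in\partial\theta_{\mathcal X}(x^*),\qquad Ax^*=b.$$
Let $\Omega^*$ be the set of these pairs, and fix $w^*\in\Omega^*$. The function
$$f(x)=\theta_{\mathcal X}(x^*+x/\sqrt r)-\theta(x^*)-\langle\lambda^*,Ax\rangle/\sqrt r\tag{2.1}$$
is closed and convex, and $f\ge0=f(0)$.

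### 2.2 Two quadratic forms

Assume $\chi\le4/3$. Let $K=A/\sqrt{rs}$ and $B=(I-\frac34K^TK)^{1/2}$, so that $\|K\|^2=\chi$ and $B^2\succeq\delta I$. For $z=(x,\mu)$ define
$$|z|^2=\|x\|^2-\tfrac12\|Kx\|^2+\|\mu\|^2=\|Bx\|^2+\tfrac14\|Kx\|^2+\|\mu\|^2,\qquad Zz=(Bx,\ \mu+\tfrac12Kx).$$
Then $|\cdot|$ is a Euclidean norm, and
$$\|Zz\|^2=|z|^2+\langle Kx,\mu\rangle.\tag{2.2}$$
From $|z|^2\ge(\frac1\chi-\frac12)\|Kx\|^2+\|\mu\|^2$ we get $|\langle Kx,\mu\rangle|\le\big(\frac{1-\delta}{1+2\delta}\big)^{1/2}|z|^2$. Since $\sqrt{1-y}\le1-y/2$, it follows that
$$\kappa|z|^2\le\|Zz\|^2\le2|z|^2,\qquad\kappa:=\frac{3\delta}{2+4\delta}.\tag{2.3}$$

The letter $C$ denotes absolute constants, except in Sect. 5.2, where they may depend on $\delta$.

## 3 Algorithm

### 3.1 Customized PPA

**Algorithm 1** (Ma and Ni 2018). Given $r,s>0$, $t\in\mathbb R$ and $w^0$, iterate
$$\begin{aligned}x^{k+1}&=\operatorname*{argmin}_{x\in\mathcal X}\Big\{\theta(x)+\frac r2\Big\|x-x^k-\frac1rA^T\Big(\lambda^k-\frac{1-t}s(Ax^k-b)\Big)\Big\|^2\Big\},\\ \lambda^{k+1}&=\lambda^k-\frac1s\big((1+t)Ax^{k+1}-tAx^k-b\big).\end{aligned}$$

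The matrices mentioned in the introduction are
$$G=\begin{pmatrix}rI+\frac{t^2-1}sA^TA&tA^T\\tA&sI\end{pmatrix},\qquad H=G+\frac1{2s}\begin{pmatrix}A^TA&0\\0&0\end{pmatrix}.$$
For $t=1$, $H$ is the metric used by Jiang (2026).

### 3.2 Connection with the linearized ALM

For every $t$, the substitution $\mu^k=\lambda^k+\frac ts(Ax^k-b)$ turns Algorithm 1 into the linearized ALM. We use subscripts for the centered and scaled variables
$$x_k=\sqrt r(x^k-x^*),\quad\mu_k=\sqrt s(\mu^k-\lambda^*),\quad z_k=(x_k,\mu_k),\quad v_k=Kx_k,\quad p_k=x_k-x_{k-1}.$$
The iteration becomes
$$g_k:=-p_k+K^T(\mu_{k-1}-v_{k-1})\in\partial f(x_k),\qquad\mu_k=\mu_{k-1}-v_k,\tag{3.1}$$
and the $H$-norm becomes $|\cdot|$. A bar denotes a midpoint, as in $\bar w^k=(w^k+w^{k-1})/2$ and $\bar v_k=(v_k+v_{k-1})/2$. Put
$$\begin{gathered}W_k=|z_k|^2,\qquad R^2=W_0=\|w^0-w^*\|_H^2,\\ E_k=|z_k-z_{k-1}|^2=\|w^k-w^{k-1}\|_H^2,\qquad F_k=\tfrac14|z_k-z_{k-2}|^2=\|\bar w^k-\bar w^{k-1}\|_H^2,\\ D_k=\|Z(z_k-z_{k-1})\|^2=\|Bp_k\|^2+\|\bar v_k\|^2 .\end{gathered}$$

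The quantity $E_k$ controls the optimality conditions. Indeed, $g_k-K^T\mu_k=-(I-K^TK)p_k$, and $(1-a)^2\le1-a/2$ for $0\le a\le4/3$. Hence
$$\frac1r\operatorname{dist}^2\big(A^T\mu^k,\partial\theta_{\mathcal X}(x^k)\big)+\frac1s\|Ax^k-b\|^2\le E_k.\tag{3.2}$$

### 3.3 Extension

For the problem
$$\min\{\theta(x)\mid Ax\ge b,\ x\in\mathcal X\},\tag{3.3}$$
**Algorithm 2** of Ma and Ni is Algorithm 1 with $\lambda^{k+1}$ projected onto $\mathbb R^m_+$. We consider it only for $t=1$, because for other $t$ a saddle point need not be a fixed point. For example, on $\min\{x^2/2\mid x\ge-1\}$ it moves away from the saddle point $(0,0)$ whenever $t\neq1$.

## 4 Global convergence

Throughout this section $\chi\le4/3$. The first lemma is the known contraction estimate (cf. He et al. 2020; Jiang 2026), written as an identity.

**Lemma 4.1** *Let $\hat z_k=(\hat x_k,\hat\mu_k)$ and $\hat g_k$ be the differences between two sequences satisfying (3.1). Then*
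$$|\hat z_{k-1}|^2-|\hat z_k|^2=\|Z(\hat z_k-\hat z_{k-1})\|^2+2\langle\hat g_k,\hat x_k\rangle,\qquad\langle\hat g_k,\hat x_k\rangle\ge0.$$

*Proof* The inequality is the monotonicity of $\partial f$. The equations in (3.1) are linear, so we drop the hats. They give
$$2\langle g_k,x_k\rangle=\|x_{k-1}\|^2-\|x_k\|^2-\|p_k\|^2+\|\mu_{k-1}\|^2-\|\mu_k\|^2+\|v_k\|^2-2\langle v_{k-1},v_k\rangle.$$
Therefore
$$|z_{k-1}|^2-|z_k|^2-2\langle g_k,x_k\rangle=\|p_k\|^2-\tfrac34\|v_k-v_{k-1}\|^2+\tfrac14\|v_k+v_{k-1}\|^2.$$
The right side is the squared norm of $Z(z_k-z_{k-1})=(Bp_k,-\bar v_k)$. □

**Lemma 4.2** *The sequences $W_k$, $E_k$ and $F_k$ are nonincreasing, and*
$$W_{k-1}-W_k=D_k+2\langle g_k,x_k\rangle,\qquad E_k\le4R^2,\qquad\sum_{k\ge1}D_k\le R^2,\qquad\sum_{k\ge2}F_k\le2R^2.$$
*In particular, $F_k\le2R^2/(k-1)$. With $d_k=Z(\bar z_k-\bar z_{k-1})$,*
$$F_{k-1}-F_k\ge\|d_k-d_{k-1}\|^2\qquad(k\ge3).\tag{4.1}$$

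*Proof* Use Lemma 4.1 to compare $\{z_k\}$ with the zero sequence and with its own shifts by one and two steps. This gives everything except the bounds on $F_k$. These follow from
$$F_k=\tfrac14\|B(p_k+p_{k-1})\|^2+\tfrac14\|\bar v_k-\bar v_{k-1}\|^2+\|\bar v_k\|^2\le\tfrac32D_k+\tfrac12D_{k-1}.\qquad\square$$

**Theorem 4.3** *If $rs\ge\frac34\|A^TA\|$, the midpoints $\bar w^k$ of Algorithm 1 converge to a point of $\Omega^*$.*

*Proof* The map $T:z_{k-1}\mapsto z_k$ is nonexpansive in $|\cdot|$ by Lemma 4.1. The bounded sequence $\{z_{2k}\}$ has a cluster point $z'$, and $T^2z'=z'$ because $F_k\to0$. Then $|z_{2k}-z'|$ is nonincreasing, so $z_{2k}\to z'$ and $z_{2k+1}\to Tz'$. Thus $\bar z_k$ has a limit $(\bar x,\bar\mu)$, and $D_k\to0$ gives $K\bar x=0$.

By Lemma 4.2, $0\le f(x_k)\le\langle g_k,x_k\rangle\to0$. Convexity and closedness give $f(\bar x)=0$. Moreover,
$$\tfrac12(g_k+g_{k+1})=\tfrac12(x_{k-1}-x_{k+1})+K^T(\bar\mu_k-\bar v_k)\to K^T\bar\mu.$$
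Average the subgradient inequalities at $x_k$ and $x_{k+1}$ and pass to the limit. This gives $f(x)\ge\langle K^T\bar\mu,x\rangle$ for all $x$, with equality at $\bar x$. Hence $K^T\bar\mu\in\partial f(\bar x)$, and the limit corresponds to a point of $\Omega^*$. □

When $\delta>0$, we have $\kappa E_k\le D_k\to0$, which recovers the known convergence of $w^k$ itself.

## 5 The worst-case convergence rate

We begin with a version of the estimate of Gu and Yang (2020) that tolerates errors. Its weights are modelled on the multipliers in their proof.

**Lemma 5.1** *Let $M\ge1$, let $\zeta_{-1},\dots,\zeta_M$ be vectors, and put $d_k=\zeta_k-\zeta_{k-1}$. Let $U_k\in[0,R^2]$ and $F_k,\varepsilon_k,\tau\ge0$ be numbers such that*

(a) $F_{k-1}-F_k\ge\|d_k-d_{k-1}\|^2$ *for $1\le k\le M$;*

(b) $F_k-\varepsilon_k\le\min\{\|d_k\|^2,\ U_{k-1}-U_k\}$ *for $1\le k\le M$;*

(c) $\|\zeta_k\|^2\le U_k+\tau$ *and* $|\langle d_k,\zeta_k\rangle|\le\tau$ *for $0\le k\le M$.*

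*Then $eMF_M\le R^2+C\big(R^2/M+\tau+\sum_{k=1}^M\varepsilon_k\big)$.*

*Proof* Put $a=1/M$, $\Phi_k=F_k-2a\langle d_k,\zeta_k\rangle$ and $\varepsilon_k'=\varepsilon_k+2a\tau$. Combine (a) with $\|d_{k+1}-d_k+a\zeta_k\|^2\ge0$ and the identity
$$\langle d_{k+1}-d_k,\zeta_k\rangle=\langle d_{k+1},\zeta_{k+1}\rangle-\langle d_k,\zeta_k\rangle-\|d_{k+1}\|^2 .$$
The result is $\Phi_k-\Phi_{k+1}\ge2a\|d_{k+1}\|^2-a^2\|\zeta_k\|^2$. By (b) and (c), for $0\le k<M$,
$$\begin{aligned}(1+2a)\Phi_{k+1}&\le\Phi_k+a^2U_k+2a\varepsilon'_{k+1}+a^2\tau,\\ \Phi_{k+1}+U_{k+1}&\le U_k+\varepsilon'_{k+1}.\end{aligned}$$
Multiply these inequalities by
$$\alpha_k=k(1+a)^k\in[0,eM]\quad\text{and}\quad\beta_k=(1+a)^k(1+a-ka)\in[0,2e],$$
respectively, and sum over $k$. The weights satisfy $\alpha_0=0$, $\beta_0=1+a$, and
$$(1+2a)\alpha_k+\beta_k=\alpha_{k+1},\qquad a^2\alpha_k+\beta_k-\beta_{k-1}=(1+a)^{k-1}(a^2+ka^3)\le2ea^2 .$$
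We obtain
$$\alpha_M\Phi_M\le(1+a+2ea)R^2+C\Big(\tau+\sum_k\varepsilon_k\Big).$$
To finish, use $\alpha_MF_M\le\alpha_M\Phi_M+2e\tau$ and $(1+a)\alpha_M\ge eM$. □

### 5.1 Equality constraints

We shall apply Lemma 5.1 to $\zeta_k=Z\bar z_k$. The difficulty is that $Z$ becomes singular at $\delta=0$, so (4.1) does not control an alternating component of $\bar v_k$. The next lemma controls it through a three-point convexity inequality over a long lag.

**Lemma 5.2** *If $\chi\le4/3$ and $j\ge2$, then $\sum_{k>2j}\|\bar v_k-\bar v_{k-1}\|^2\le CR^2j^{-1/4}$.*

*Proof* Choose $i\in[j,2j]$ with $D_i\le R^2/j$. Sums over $k$ below run over $k\ge i$. Put
$$h_k=g_k-g_{k+1},\qquad y_k=x_{k+1}-x_{k-1}=p_{k+1}+p_k.$$

*Step 1: an identity.* By (3.1),
$$h_k=B^2(p_{k+1}-p_k)+\tfrac12K^T(3\bar v_{k+1}-\bar v_k),\qquad Ky_k=2(\bar v_{k+1}-\bar v_k).$$
Hence $\sum\|h_k\|^2\le C\sum D_k\le CR^2$, and
$$\langle h_k,y_k\rangle=D_{k+1}-D_k+2\|\bar v_{k+1}-\bar v_k\|^2.\tag{5.1}$$

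*Step 2: slow variation of $y_k$ on each parity class.* We have
$$d_{k+1}-d_k=\tfrac12\big(B(y_k-y_{k-1}),\ \bar v_{k-1}-\bar v_{k+1}\big),$$
$$K(y_{k+2}-y_k)=2(\bar v_{k+3}-\bar v_{k+1})-2(\bar v_{k+2}-\bar v_k).$$
Since $\|y\|^2=\|By\|^2+\frac34\|Ky\|^2$, inequality (4.1) gives $\sum\|y_{k+2}-y_k\|^2\le CF_i\le CR^2/j$.

Fix an integer $L\ge1$ and write $k'=k+1+2L$. Then $x_{k'}-x_{k+1}=\sum_{l=1}^Ly_{k+2l}$, and the triangle inequality in $\ell^2$ yields
$$\Big(\sum\|x_{k'}-x_{k+1}-Ly_k\|^2\Big)^{1/2}\le CL^2R\,j^{-1/2}.\tag{5.2}$$

*Step 3: convexity.* Adding three subgradient inequalities gives
$$\langle g_k,x_{k'}-x_k\rangle+\langle g_{k'},x_{k+1}-x_{k'}\rangle+\langle g_{k+1},x_k-x_{k+1}\rangle\le0.$$
Equivalently,
$$\langle h_k,x_{k'}-x_{k+1}\rangle\le\langle g_{k+1}-g_k,x_{k+1}-x_k\rangle+\langle g_{k'}-g_{k+1},x_{k'}-x_{k+1}\rangle.$$
Apply Lemma 4.1 with shifts $1$ and $2L$. The first term on the right sums to at most $E_i/2\le2R^2$. The second sums to at most $\frac12|z_{i+2L}-z_i|^2\le2L^2F_i$. With (5.2) and the Cauchy–Schwarz inequality, we get
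$$L\sum\langle h_k,y_k\rangle\le2R^2+CL^2R^2j^{-1/2}.$$
Take $L=\lceil j^{1/4}\rceil$. Summing (5.1) now gives $2\sum\|\bar v_{k+1}-\bar v_k\|^2\le D_i+CR^2j^{-1/4}$. □

**Theorem 5.3** *There is an absolute constant $C$ such that, for $rs\ge\frac34\|A^TA\|$, every $t$, every $w^*\in\Omega^*$ and $N\ge2$, Algorithm 1 satisfies*
$$\|\bar w^N-\bar w^{N-1}\|_H^2\le\frac{1+CN^{-1/9}}{eN}\,\|w^0-w^*\|_H^2 .$$

*Proof* By Lemma 4.2 we may assume that $N$ is large. Let $j=\lceil N^{8/9}\rceil$. We apply Lemma 5.1 on the indices $2j,\dots,N$, with $\zeta_k=Z\bar z_k$ and $U_k=(W_k+W_{k-1})/2$.

Condition (a) is (4.1). For (b), Lemma 4.2 and (2.2) give
$$U_{k-1}-U_k\ge\tfrac12(D_k+D_{k-1})\ge\|d_k\|^2,\qquad F_k-\|d_k\|^2=\langle\bar v_k-\bar v_{k-1},\bar v_k\rangle.$$
So we may take $\varepsilon_k=\|\bar v_k-\bar v_{k-1}\|\|\bar v_k\|$. Lemma 5.2 and $\sum\|\bar v_k\|^2\le R^2$ imply $\sum_{k>2j}\varepsilon_k\le CR^2j^{-1/8}$.

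For (c), (2.2) and (2.3) give
$$\|\zeta_k\|^2=|\bar z_k|^2+\langle\bar v_k,\bar\mu_k\rangle\le U_k+R\sqrt{F_k},\qquad|\langle d_k,\zeta_k\rangle|\le2R\sqrt{F_k}.$$
So we may take $\tau=CR^2j^{-1/2}$. Lemma 5.1 yields $e(N-2j)F_N\le(1+CN^{-1/9})R^2$, and $j/N=O(N^{-1/9})$. □

We can now prove the main result.

**Theorem 5.4** *There is a sequence of absolute constants $\omega_N\to0$ such that, for $rs\ge\frac34\|A^TA\|$, every $t$, every $w^*\in\Omega^*$ and $N\ge1$, Algorithm 1 satisfies*
$$\|w^N-w^{N-1}\|_H^2\le(1+\omega_N)\max\Big\{\frac1{eN},\ 4e^{-6\delta N}\Big\}\,\|w^0-w^*\|_H^2 .$$

*Proof* Since $E_N\le4R^2$, we may assume that $N$ is large. Every $o(\cdot)$ below is uniform in the data and parameters. Lemma 4.1, (2.3) and the parallelogram law give
$$E_k-E_{k+1}\ge\kappa|z_{k+1}-2z_k+z_{k-1}|^2=\kappa(2E_k+2E_{k+1}-4F_{k+1})\ge4\kappa(E_{k+1}-F_{k+1}).$$
Thus $E_{k+1}\le\gamma E_k+(1-\gamma)F_{k+1}$, where $\gamma=\frac1{1+4\kappa}=\frac{1+2\delta}{1+8\delta}$. Consequently,
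$$E_N\le\gamma^{N-k}E_k+\Lambda\quad(1\le k\le N),\qquad\Lambda:=(1-\gamma)\sum_{j=2}^N\gamma^{N-j}F_j.\tag{5.3}$$
We have $\frac23\delta\le1-\gamma\le6\delta$ and $\log\gamma=-6\delta+O(\delta^2)$. If $\delta\le N^{-2/3}$, then $\gamma^N=(1+o(1))e^{-6\delta N}$. Otherwise $\gamma^N=o(1/N)$. In both cases
$$4\gamma^N\le(1+o(1))\Psi_N(\delta).\tag{5.4}$$

*Case 1: $\delta N\le\frac1{12}\log N$.* Here $\Psi_N(\delta)\ge4N^{-1/2}$, while $\Lambda\le12\delta R^2\le R^2(\log N)/N$. Since $\gamma=1-o(1)$ and $E_1\le4R^2$, the claim follows from (5.4) and (5.3) with $k=1$.

*Case 2: $\delta N>\frac1{12}\log N$.* Let $l=\lceil N/\sqrt{\log N}\rceil$ and $u=(1-\gamma)l$. Then $l=o(N)$ and $u\ge\frac1{18}\sqrt{\log N}$, so
$$(1-\gamma)\gamma^l\le ue^{-u}/l\le18u^2e^{-u}/N=o(1/N).$$
Split the sum defining $\Lambda$ at $j=N-l$, and apply Theorem 5.3 to the sequence started at $w^l$. This gives
$$\Lambda\le F_{N-l}+2(1-\gamma)\gamma^lR^2\le(1+o(1))\frac{W_l}{eN}+o(1/N)R^2 .$$
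On the other hand, Lemma 4.2, (2.3) and (5.3) give
$$R^2-W_l\ge\kappa\sum_{k=1}^lE_k\ge\kappa(E_N-\Lambda)\sum_{k=1}^l\gamma^{k-N}=\frac{1-\gamma^l}{4\gamma^N}(E_N-\Lambda).$$
Since $\gamma^l\le e^{-u}=o(1)$, the two estimates combine to
$$E_N\le(1+o(1))\Big[4\gamma^N(R^2-W_l)+\frac{W_l}{eN}\Big]+o(1/N)R^2 .$$
The claim follows from (5.4) and $0\le W_l\le R^2$. □

*Remark 1* For $\delta>0$, the accuracy $E_N\le\epsilon R^2$ is reached within
$$(1+o(1))\max\Big\{\frac1{e\epsilon},\ \frac{\log(1/\epsilon)}{6\delta}\Big\}$$
iterations as $\epsilon\to0$. The contraction inequality alone gives $O(1/(\delta\epsilon))$. By (3.2), the same count applies to the residual of the optimality conditions.

*Remark 2* The midpoints also satisfy feasibility and objective bounds on the whole closed range. Indeed, $\|A\bar x^N-b\|^2\le sF_N$, and
$$0\le\theta(\bar x^N)-\theta(x^*)-\langle\lambda^*,A\bar x^N-b\rangle\le\tfrac14(W_{N-2}-W_N)\le R\sqrt{F_N}.$$

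### 5.2 Inequality constraints

Lemma 4.1 is not available for Algorithm 2, so we construct another monotone quantity. Write $\|w\|_0^2=r\|x\|^2+s\|\lambda\|^2$ and $G[w]=w^TGw$. The latter form is the one in (1.2), and it is indefinite when $\chi>1$.

**Theorem 5.5** *Let $w^*$ be a saddle point of (3.3), and run Algorithm 2 with $t=1$ and $rs>\frac34\|A^TA\|$. Then $R^2:=G[w^0-w^*]+\frac r2\|x^1-x^0\|^2$ is nonnegative. For $N\ge1$ and a constant $C$ depending only on $\delta$,*
$$\|w^N-w^{N-1}\|_0^2\le\frac{CR^2}N,$$
$$\max\Big\{G[w^N-w^{N-1}],\ \min_{1\le k\le N}\|w^k-w^{k-1}\|_0^2\Big\}\le\frac{1+CN^{-1/3}}{eN}R^2 .$$

*Proof* The symbols $g_k,U_k,F_k,\zeta_k,d_k$ are defined anew in this proof. Let $\lambda_k=\sqrt s(\lambda^k-\lambda^*)$ and
$$w_k=(x_k,\lambda_k),\qquad\Delta_k=w_k-w_{k-1}=(p_k,q_k),\qquad\Delta_k-\Delta_{k-1}=(P_k,Q_k).$$
In these variables $G$ becomes $\Gamma(x,\lambda)=\|x\|^2+2\langle Kx,\lambda\rangle+\|\lambda\|^2$. For $k\ge1$ put
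$$g_k=K^T\lambda_k-(p_k+K^Tq_k),\qquad\eta_k=-Kx_k-(Kp_k+q_k).$$
By the optimality conditions of the two updates, the pairs $(x_k,g_k)$ together with $(0,0)$ form a monotone set. So do the pairs $(\lambda_k,\eta_k)$ together with $(0,0)$. In particular, $\langle g_k,x_k\rangle\ge0$ and $\langle\eta_k,\lambda_k\rangle\ge0$, and for $k\ge2$
$$\pi_k:=\langle g_k-g_{k-1},p_k\rangle\ge0,\qquad\nu_k:=\langle\eta_k-\eta_{k-1},q_k\rangle\ge0.$$
The coupling term has opposite signs in the two inequalities of each pair. Hence
$$|\langle Kx_k,\lambda_k\rangle|\le C\|w_k\|\|\Delta_k\|,\qquad|\langle Kp_k,q_k\rangle|+\nu_k\le C\|\Delta_k\|\|\Delta_k-\Delta_{k-1}\|.\tag{5.5}$$

*Step 1: descent.* This step is a variant of the analysis of Banert et al. (2023). Direct expansion gives
$$\Gamma(w_{k-1})-\Gamma(w_k)=\Gamma(\Delta_k)+2\langle g_k,x_k\rangle+2\langle\eta_k,\lambda_k\rangle.\tag{5.6}$$
Thus $U_k:=\Gamma(w_k)+\frac12\|p_{k+1}\|^2$ satisfies $U_0=R^2$ and
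$$U_{k-1}-U_k\ge J_k:=\Gamma(\Delta_k)+\tfrac12\|p_k\|^2-\tfrac12\|p_{k+1}\|^2 .$$
With $y=p_k-\frac12p_{k+1}$, completing squares gives
$$J_k=\pi_{k+1}+\|q_k+Ky\|^2+\tfrac43\|By\|^2+\tfrac16\|p_k+p_{k+1}\|^2\ge\|\Delta_k\|^2/C,$$
$$U_k=2\langle g_{k+1},x_{k+1}\rangle+\|x_{k+1}\|^2+\|\lambda_k-Kp_{k+1}\|^2+\tfrac32\|p_{k+1}\|^2-\|Kp_{k+1}\|^2\ge\|w_k\|^2/C.$$
Therefore $0\le U_k\le R^2$, $\|w_k\|\le CR$ and $\sum\|\Delta_k\|^2\le CR^2$.

*Step 2: a monotone quantity.* Let $k\ge3$. Monotonicity between the indices $k$ and $k-2$ gives
$$2(\nu_k+\nu_{k-1})=\langle\eta_k-\eta_{k-2},\lambda_k-\lambda_{k-2}\rangle+\langle\eta_k-2\eta_{k-1}+\eta_{k-2},Q_k\rangle\ge-\langle K(2P_k-P_{k-1})+Q_k-Q_{k-1},Q_k\rangle.$$
The analogue of (5.6) for differences is
$$\Gamma(\Delta_{k-1})-\Gamma(\Delta_k)=\Gamma(P_k,Q_k)+2\pi_k+2\nu_k.$$
For $k\ge2$ define
$$\begin{aligned}\Xi_k&=\|P_k\|^2+\tfrac43\langle KP_k,Q_k\rangle+\tfrac{11}{18}\|Q_k\|^2,\\S_k&=\tfrac13\langle KP_k+Q_k,Q_{k+1}\rangle+\tfrac1{18}\|Q_{k+1}\|^2,\\F_k&=\Gamma(\Delta_k)+\tfrac23\nu_k-S_k.\end{aligned}$$
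Here $\Xi_k\ge0$, because $\frac49\chi\le\frac{16}{27}<\frac{11}{18}$. The two preceding relations give
$$F_{k-1}\ge\Gamma(\Delta_k)+\tfrac23\nu_k+\Xi_k=F_k+S_k+\Xi_k\qquad(k\ge3).\tag{5.7}$$

To write $S_k+\Xi_k$ as a square, consider the linear map
$$\zeta(x,\lambda,\lambda')=\Big(x+K^T\tilde\lambda,\ \big(\tfrac43I-KK^T\big)^{1/2}\tilde\lambda,\ \frac{\lambda+\lambda'}{\sqrt{54}}\Big),\qquad\tilde\lambda=\frac{4\lambda+\lambda'}6 .$$
Since $\delta>0$, it satisfies $\|(x,\lambda,\lambda')\|\le C\|\zeta(x,\lambda,\lambda')\|$. Expanding gives
$$\|\zeta(P_k,Q_k,Q_{k+1})\|^2=S_k+\Xi_k,\qquad\|\zeta(x,\lambda,\lambda)\|^2=\|x\|^2+\tfrac53\langle Kx,\lambda\rangle+\|\lambda\|^2.\tag{5.8}$$
Hence condition (a) of Lemma 5.1 holds for $\zeta_k=\zeta(x_k,\lambda_k,\lambda_{k+1})$.

The sequence $F_k$ is nonincreasing, and $\sum|F_k|\le CR^2$ by Step 1. Therefore $0\le F_k\le CR^2/k$. With $\sigma_k=\|\Delta_k-\Delta_{k-1}\|+\|\Delta_{k+1}-\Delta_k\|$, we also get
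$$\sum_{k>j}\sigma_k^2\le CF_j\le CR^2/j\qquad(j\ge2).\tag{5.9}$$

*Step 3: the constant.* By (5.5) and (5.8), each of $F_k$, $\|d_k\|^2$ and $J_k$ equals
$$\|\Delta_k\|^2+O(\|\Delta_k\|\sigma_k+\sigma_k^2).\tag{5.10}$$
In particular, $\|\Delta_k\|^2\le2F_k+C\sigma_k^2\le CR^2/k$ for $k\ge3$. Together with Step 1, this proves the first assertion, and also the second for bounded $N$.

By (5.9) and (5.10), condition (b) holds with $\sum_{k>j}\varepsilon_k\le CR^2j^{-1/2}$. By (5.5) and (5.8), both $\|\zeta_k\|^2$ and $U_k$ equal $\|w_k\|^2+O(R^2k^{-1/2})$. Also $\|d_k\|\|\zeta_k\|\le CR^2k^{-1/2}$. So (c) holds for $k\ge j$ with $\tau=CR^2j^{-1/2}$.

Lemma 5.1 on the indices $\lceil N^{2/3}\rceil,\dots,N$ now gives
$$F_N\le(1+CN^{-1/3})R^2/(eN).$$
The bound on $G[w^N-w^{N-1}]$ follows, since $\Gamma(\Delta_N)\le F_{N-1}$ by (5.7). Finally, by (5.9), some $k\in(N-N^{2/3},N]$ has $\sigma_k^2\le CR^2N^{-5/3}$. For this $k$, (5.10) gives $\|\Delta_k\|^2\le F_k+CR^2N^{-4/3}$. □

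## 6 Worst-case examples

Two known mechanisms match the upper bounds. One is the slow rotation of Gu and Yang (2020). The other is the alternating solution that shows the necessity of $\chi<4/3$ (He et al. 2020; Banert et al. 2023). Both can be realized with a prescribed matrix.

**Theorem 6.1** *Let $A\ne0$ have a nontrivial kernel, let $r,s>0$ and $t\in\mathbb R$, and let $N\ge\max\{2,1/\chi\}$.*

(i) *If $\chi\le4/3$, there are an instance of (1.1) with matrix $A$ and a starting point for which $R=1$ and $E_N,F_N\ge1/(eN)$.*

(ii) *If $\chi\le4/3$, there is such an instance with $R=1$ and $E_N\ge(1-o(1))\Psi_N(\delta)$, where $o(1)$ depends only on $N$.*

(iii) *If $\chi>4/3$, the midpoints can be unbounded.*

(iv) *In Theorem 5.5, the constant $1/e$ cannot be lowered for either quantity in the maximum.*

*Proof* For each $a\in(0,\chi]$ there is a unit vector $\xi$ with $\|K\xi\|^2=a$. Take $\theta=0$, $\mathcal X=\mathbb R\xi$, $b=0$ and $w^*=0$. On the points $x=c_1\xi$, $\mu=c_2K\xi/\sqrt a$, the iteration (3.1) is
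$$c\mapsto T_ac,\qquad T_a=\begin{pmatrix}1-a&\sqrt a\\-\sqrt a(1-a)&1-a\end{pmatrix}.$$

(i) Take $a=1/N$ and $c^0=(0,1)^T$. The form $V(c)=(1-a)c_1^2+c_2^2$ satisfies $V(c)\le|z|^2$ and $V(T_ac)=(1-a)V(c)$. Also $V(c^1-c^0)=a$ and $V(c^2-c^0)=a(4-3a)$. Hence
$$\min\{E_N,F_N\}\ge a(1-a)^{N-1}\ge1/(eN).$$

(ii) By (i), we may assume that $N$ is large and that $4e^{-6\delta N}>1/(eN)$. Then $\delta=O((\log N)/N)$ and $\chi>1$. The matrix $T_\chi$ has the eigenvalue $-\rho$, where
$$\rho=\chi-1+\sqrt{\chi(\chi-1)}=1-3\delta+O(\delta^2).$$
Starting at a normalized eigenvector gives $E_N=(1+\rho)^2\rho^{2N-2}=(1+o(1))\,4e^{-6\delta N}$.

(iii) If $\chi>4/3$, then $\rho>1$. The midpoints of the same sequence are $\frac12(1-\rho)(-\rho)^{k-1}c^0$, which are unbounded.

(iv) Use the example in (i) with the constraint $Ax\ge0$ and with $\theta(x)=\langle\lambda^*,Ax\rangle$. The centered sequence is bounded, so the projection is inactive if all entries of $\lambda^*$ are large enough. In the notation of Theorem 5.5,
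$$R^2=1+a/2,\qquad\Gamma(\Delta_k)=a(1-a)^{k-1},\qquad\|\Delta_k\|^2\ge\Gamma(\Delta_k)/(1+\sqrt a).$$
With $a=1/N$, both quantities are at least $(1-o(1))R^2/(eN)$. □

## 7 Conclusions

For equality constraints, the worst-case squared residual of the customized PPA is asymptotically the larger of $1/(eN)$ and $4e^{-6\delta N}$, on the entire range $rs\ge\frac34\|A^TA\|$. Taking the midpoint of the last two iterates removes the second term and restores convergence at the threshold. For inequality constraints we obtained the constant $1/e$ for $t=1$ and fixed $\delta>0$, in the sense of Theorem 5.5. We have not determined the behaviour of that case as $\delta\to0$, nor the exact worst case for finite $N$ when $1<\chi<4/3$.
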